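# Generic Oracles from a Single Rewriting Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that builds its output one action at a time can learn from its own mistakes if a *dynamic oracle* tells it how best to continue.

Teichmann and Venant (2021) showed that such an oracle is available whenever the admissible outputs, the gold annotation and the loss have finite state descriptions. Measured in the product of the three numbers of states, it needs cubic time to prepare and quadratic time per action.

This paper gives a simpler, self-contained proof with the same hypotheses and bounds. Both the preparation and the later steps come down to one rule, which bypasses an ε-edge in a graph.

## 1 Introduction

Many taggers, parsers and translation systems work from left to right, committing to one action at a time. A parser, for example, may write a tree as a sequence of words and brackets. Once it has misplaced a bracket, the gold sequence no longer tells it what to do next. A dynamic oracle (Goldberg and Nivre, 2012) does: it names an action that keeps the best remaining solution within reach.

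### 1.1 What an Oracle Has to Compute

Teichmann and Venant (2021), henceforth TV, derive an oracle from three finite state machines. They compose the machines and compute three kinds of quantities on the result:

- distances to the final states, by the Bellman–Ford algorithm;
- distances along ε-transitions, by the Floyd–Warshall algorithm;
- weights of reaching each state with the current prefix, by a recurrence involving the ε-distances.

An identity that splits a best path at the end of the prefix then turns these quantities into a score for each action.

### 1.2 Contribution

Our proof defines none of these quantities. The oracle needs the weight of a best continuation but not its spelling, so the actions that follow the prefix can all be relabeled ε. Finding a best continuation is then a matter of removing ε-edges. An action that the model has just taken can also be relabeled ε, so updating the oracle is the same task again.

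We therefore need only one operation, the removal of a single ε-edge, and one invariant, that this operation preserves the weight of every sequence. The time bounds follow by counting how often it is applied. The proof invokes no result on composition, shortest paths or ε-closure. Section 4 credits the sources of its ingredients.

## 2 Formal background

We recall the setting of TV, with parsing by bracket sequences as the running example.

**General Notation** The set $O$ of actions is finite, $O^*$ is the set of sequences over $O$, and $\epsilon$ is the empty sequence. Juxtaposition denotes concatenation, and $\alpha\le\gamma$ means that $\alpha$ is a prefix of $\gamma$. An empty minimum is $+\infty$. As in TV, $|O|$ counts as a constant, and adding or comparing two weights takes constant time.

### 2.1 Active Imitation Learning

An instance specifies a set $s(\alpha)\subseteq O$ of actions permitted after each sequence $\alpha$, and a criterion for stopping. Its *solutions* are the sequences that use only permitted actions and meet that criterion. We write $\tau$ for the set of solutions.

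A solution $\gamma$ has an interpretation $[\![\gamma]\!]$, such as a tree, and a loss $\ell(\gamma)=\mathcal L([\![\gamma]\!],g)$ against the gold annotation $g$. We write $G$ for the set of sequences whose interpretation is $g$.

**Definition 1 (Dynamic Oracle).** A dynamic oracle maps a prefix $\alpha$ to an element of

$$\arg\min_{o\in s(\alpha)}\ \min\{\ell(\gamma)\mid \alpha o\le\gamma\in\tau\}.$$

Call $o$ *viable* after $\alpha$ if $\alpha o$ is a prefix of a solution. Viable actions belong to $s(\alpha)$. If no action is viable, all members of $s(\alpha)$ tie at $+\infty$ and there is nothing to decide.

### 2.2 Learning Set-Up

A learner such as Dagger (Ross et al., 2011) makes several passes over an instance. A pass begins with the empty prefix and extends it one action at a time, consulting the oracle at each step. The learner is free to ignore the advice.

### 2.3 Finite State Machines

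An *automaton* is a nondeterministic finite automaton over $O$ with one start state. TV recognize languages by weighted automata with values $0$ and $+\infty$. Keeping only the transitions and final states of finite weight, and forgetting the weights, turns these into automata in our sense.

A *transducer* $T$ has finitely many states, one start state, and transitions $t\xrightarrow{a:b/u}t'$. Here $a,b\in O\cup\{\epsilon\}$ are not both empty, and $u$ is a real weight, possibly negative. Each final state $t$ has a real weight $\rho(t)$. The weight of an accepting run is the sum of its transition weights and its final weight. We write $T(\gamma,\beta)$ for the least weight of an accepting run whose left labels spell $\gamma$ and whose right labels spell $\beta$.

The oracle will work on objects of the following kind.

**Definition 2 (Graph).** A *graph* $H$ has finitely many vertices, and edges $p\xrightarrow{a/u}q$ with $a\in O\cup\{\epsilon\}$ and $u\in\mathbb R$. It has a vertex $\mathsf{in}$ that no edge enters and another vertex $\mathsf{out}$ that no edge leaves. A *full path* leads from $\mathsf{in}$ to $\mathsf{out}$. We write $H(\alpha)$ for the least weight of a full path spelling $\alpha$, and consider only graphs for which these minima exist. The graph is *clean* if all its ε-edges end in $\mathsf{out}$.

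Among edges with the same endpoints and label we always keep just the lightest, which does not affect $H(\alpha)$. A graph on $M$ vertices is thus a table with $O(M)$ entries per vertex. In a clean graph, $H(\epsilon)$ is a single entry of this table: the weight of the ε-edge from $\mathsf{in}$ to $\mathsf{out}$, or $+\infty$ if there is no such edge.

## 3 Finite State Oracles by Rewriting

We first collect the hypotheses, which come from Definitions 7–9 of TV.

**Definition 3.** A *finite state description* of an instance consists of

1. an automaton $C$ with $m_x$ states that recognizes $\tau$;
2. an automaton $D$ with $m_g$ states that recognizes $G$, where $G\neq\emptyset$;
3. a transducer $T$ with $m_T$ states such that, for all $\gamma,\gamma'\in\tau$ and $\beta\in G$,

$$\ell(\gamma')<\ell(\gamma)\quad\Longrightarrow\quad T(\gamma',\beta')<T(\gamma,\beta)\ \text{ for some }\beta'\in G. \tag{1}$$

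Condition (1) is TV's decomposability of the loss, restricted to the gold annotation at hand. In the parsing example, $C$ counts words and open brackets and $D$ accepts the gold bracketing. If the loss is the edit distance to that bracketing, a one-state edit transducer serves as $T$.

The *score* of a prefix is

$$F(\alpha)=\min\{T(\gamma,\beta)\mid \alpha\le\gamma\in\tau,\ \beta\in G\}. \tag{2}$$

We take these minima to exist, as TV do in their Equations (1) and (2); the value $+\infty$ is allowed. Existence is automatic for non-negative weights. With negative weights some such convention is unavoidable. If $G$ is infinite and $T(\gamma,\beta)=-|\beta|$, then (1) holds for every loss, so the machines carry no information about the loss.

**Theorem (Teichmann and Venant, 2021).** *Given a finite state description, let $N=m_xm_Tm_g$. After preprocessing in time $O(N^3)$, done once for all passes, a dynamic oracle can be evaluated along any pass in time $O(N^2)$ per action. In particular, preprocessing and a pass of $n$ actions take time $O(N^3+nN^2)$.*

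We begin by writing the scores as a graph with two layers. Actions are visible in the first layer and hidden in the second.

**Lemma 1.** *A graph $H$ with $2N+2$ vertices and $H(\alpha)=F(\alpha)$ for all $\alpha$ can be built in time $O(N^2)$.*

*Proof.* Add an ε-loop to every state of $C$ and $D$. The vertices of $H$ are $\mathsf{in}$, $\mathsf{out}$ and two copies $(c,t,d)_0$ and $(c,t,d)_1$ of each triple of states of $C$, $T$ and $D$. For all transitions $c\xrightarrow{a}c'$, $t\xrightarrow{a:b/u}t'$ and $d\xrightarrow{b}d'$, include the edges

$$(c,t,d)_0\xrightarrow{a/u}(c',t',d')_0
\qquad\text{and}\qquad
(c,t,d)_1\xrightarrow{\epsilon/u}(c',t',d')_1 .$$

Include also

- $\mathsf{in}\xrightarrow{\epsilon/0}(c,t,d)_0$ for the triple of start states;
- $(c,t,d)_0\xrightarrow{\epsilon/0}(c,t,d)_1$ for every triple;
- $(c,t,d)_1\xrightarrow{\epsilon/\rho(t)}\mathsf{out}$ for every triple of final states.

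This takes constant time per pair of vertices.

A full path changes layers exactly once. Its three components are accepting runs of $C$ on some $\gamma$, of $D$ on some $\beta$, and of $T$ on $(\gamma,\beta)$. The path has the weight of the run of $T$, and it spells the part of $\gamma$ read before the change.

Conversely, take $\alpha\le\gamma\in\tau$, $\beta\in G$ and an accepting run of $T$ on $(\gamma,\beta)$. Pad accepting runs of $C$ on $\gamma$ and of $D$ on $\beta$ with ε-loops so that they keep step with it, and change layers once $\alpha$ has been read. This gives a full path that spells $\alpha$ and has the weight of the run of $T$. Hence $H(\alpha)=F(\alpha)$. □

**The rule.** Let $e$ be an edge $p\xrightarrow{\epsilon/u}r$ with $r\neq\mathsf{out}$. To *bypass* $e$, delete it and then, unless $p=r$, add a *shortcut*

$$p\xrightarrow{a/(u+v)}q\qquad\text{for every edge}\qquad r\xrightarrow{a/v}q .$$

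In a graph on $M$ vertices this takes time $O(M)$, and it changes only edges leaving $p$.

**Lemma 2.** *A bypass preserves $H(\alpha)$ for every $\alpha$.*

*Proof.* Suppose $p\ne r$. On a full path, each occurrence of $e$ is followed by an edge leaving $r$, which is not $e$. Replacing each such pair by its shortcut gives a full path of the new graph. Expanding shortcuts goes in the other direction. Neither operation changes the spelling or the weight.

Suppose $p=r$. If some full path uses the loop $e$, then $u\ge0$, since otherwise repeating $e$ would give arbitrarily light full paths with the same spelling. So omitting $e$ makes no full path heavier. □

Preprocessing and updating are two ways of applying this rule.

**Lemma 3.** *Let $H$ be a graph on $M$ vertices.*

*(a) At most $M^2$ bypasses make $H$ clean, in total time $O(M^3)$.*

*(b) If $H$ is clean and $o\in O$, a clean graph $H_o$ with $H_o(\eta)=H(o\eta)$ for all $\eta$ can be computed in time $O(M^2)$. It differs from $H$ only in the edges leaving $\mathsf{in}$.*

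*Proof.* (a) Treat the vertices $r\neq\mathsf{out}$ in turn. Bypass the ε-loop at $r$, if there is one, and then the other ε-edges entering $r$. We claim that afterwards no ε-edge enters a treated vertex. Indeed, an ε-shortcut created while treating $r$ ends where some ε-edge from $r$ ends. That is not $r$, whose loop is gone, and by induction it is not a vertex treated earlier. This proves the claim and shows that each vertex takes at most $M$ bypasses.

(b) As $H$ is clean, a full path spelling $o\eta$ begins with an $o$-edge, and it never returns to $\mathsf{in}$. Of the edges leaving $\mathsf{in}$, keep only the $o$-edges and relabel them ε. The resulting graph gives $\eta$ the weight $H(o\eta)$. Now bypass each relabeled edge that does not end in $\mathsf{out}$. There are at most $M$ of them, and Lemma 2 applies to each. The shortcuts take their labels and targets from edges of the clean graph $H$, so the result is clean. □

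**Oracle computation for prefix α.** In preprocessing, build the graph of Lemma 1 and make it clean. During a pass, apply Lemma 3(b) to each action the learner takes. At prefix $\alpha$ we then hold a clean graph $H_\alpha$ with $H_\alpha(\eta)=F(\alpha\eta)$ for all $\eta$. For each candidate $o$, one more application, made on a copy, gives

$$F(\alpha o)=H_{\alpha o}(\epsilon)$$

as a table entry.

Do the same with $T$ replaced by the one-state transducer that gives every pair weight $0$. Since $G\ne\emptyset$, this second score is finite exactly when $o$ is viable. Return a viable $o$ with the least $F(\alpha o)$. (The viability test matters only when all the values $F(\alpha o)$ are $+\infty$.)

*Proof of the theorem.* The time bounds follow from Lemmas 1 and 3 with $M\le 2N+2$. A pass changes only the edges leaving $\mathsf{in}$, so restoring these prepares the next pass.

For soundness, let $o$ be the action returned. Choose a solution $\gamma\ge\alpha o$ and $\beta\in G$ with $T(\gamma,\beta)=F(\alpha o)$. Such a pair exists even if the score is $+\infty$, because $o$ is viable and $G\neq\emptyset$. Suppose that a solution $\gamma'\ge\alpha o'$ had $\ell(\gamma')<\ell(\gamma)$. Then $o'$ would be viable, and (1) would give $\beta'\in G$ with

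$$F(\alpha o')\le T(\gamma',\beta')<T(\gamma,\beta)=F(\alpha o),$$

contrary to the choice of $o$. So $\gamma$ has the least loss among all solutions properly extending $\alpha$, and $o$ satisfies Definition 1. □

The oracle can also decide when to stop. Append an end marker to every solution and gold sequence, at the cost of one extra state in each machine. Stopping is then an ordinary action.

Finally, the same algorithm is faster when $C$ is deterministic, as it is in the parsing example. An $o$-edge of $H_\alpha$ abbreviates a path of the original graph that ends with an $o$-edge and hence avoids layer 1. That path spells $\alpha o$ if it starts at $\mathsf{in}$, and $o$ otherwise. So all $o$-edges leaving a given vertex lead to the same state of $C$, and they fit in an array indexed by the states of $T$ and $D$. An update then takes $O(m_Tm_g)$ bypasses of cost $O(m_Tm_g)$ each. For a sentence of length $k$ we have $m_x=O(k^2)$, $m_T=1$ and $m_g=O(k)$. A call thus costs $O(k^2)$, where the generic bound is $O(k^6)$.

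## 4 Related Work

The theorem and its hypotheses are due to TV, whose proof is the only earlier one we know. We retain their idea of taking the product of $C$, $T$ and $D$, and our closing inequality is the argument of their Lemma 3. Products of three machines formed in one step are studied by Allauzen and Mohri (2008).

The other ingredients are also known individually. The two layers are the usual construction for prefixes of a language. Pasti et al. (2026) use a two-state prefix transducer in the same spirit to reduce weighted prefix parsing to ordinary parsing. Mohri (2002) removes weighted ε-transitions by means of shortest distances, while removal by local steps appears in Hanneforth and de la Higuera (2010) and Lombardy and Sakarovitch (2012). The vertex-by-vertex order in Lemma 3(a) is that of Floyd (1962) and Warshall (1962). The graph $H_o$ represents a derivative in the sense of Brzozowski (1964), and the arithmetic that produces it is that of the familiar forward update.

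The simplification comes from combining these ideas. With the second layer in place, Lemma 2 does the work of TV's two shortest-path computations, their splitting identity and their recurrence for prefix weights.

**Related Dynamic Oracles** Sabour et al. (2019) compute optimal next actions for the edit distance to a single reference. Yang et al. (2024) give exact oracles for variants of span-based F1 and approximate ones for ROUGE and BLEU. These results concern particular losses. The neighboring problem of finding the edit distance between a complete string and an automaton goes back to Wagner (1974); see also Allauzen and Mohri (2009).

## 5 Conclusion

The generic oracle theorem follows from one graph and one rule that preserves weights. Applying the rule $O(N^2)$ times prepares an instance, and applying it $O(N)$ times accounts for an action. Each application costs $O(N)$, which gives the bounds of TV, with nondeterministic machines, ε-transitions and negative weights all allowed.
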